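# The Iterated Invariant EKF with MAP Update Is Nearly Bayesian at Every Measurement Noise Level, for Group-Affine Systems with Small Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin, Barrau, Bonnabel, Brüls and Sacré proved that the update of the Iterated Invariant Extended Kalman Filter (IterIEKF) preserves noise-free information, and left the noisy case open. We treat all noise levels at once by comparing the filter, with its maximum a posteriori (MAP) update, to the exact Bayesian posterior. Consider group-affine dynamics and invariant measurements on any matrix Lie group, with covariances that are zero or of bounded condition number. Over a fixed horizon, the expected total variation error is $O(\sqrt p)$, where $p$ bounds the prior and process covariances. The constant does not depend on the size of the measurement noise, which may vanish. The rate is sharp, and the bound fails for any fixed number of Gauss-Newton iterations. A modified Gauss-Newton loop, run to convergence, achieves it. For inertial navigation with perfect inertial sensors, bounded inputs, isotropic noise and a blockwise isotropic prior, only the attitude prior needs to be small, and the bound grows at most logarithmically with time.

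## I. Introduction

Accurate sensors are a known difficulty for the Extended Kalman Filter (EKF). An accurate partial measurement concentrates the posterior near a curved set, and linearization errors then exceed the noise. The iterated EKF [2] uses the Gauss-Newton (GN) method to move the estimate toward that set, but its Gaussian belief remains flat.

Geometry offers a remedy. The Invariant EKF (IEKF) [3] places its Gaussian in the exponential coordinates of a Lie group, which lets it respect certain curved constraints exactly [4], [5]. Goffin et al. [1] combined the two ideas in the IterIEKF. Their main result [1, Theorem 2] is that a belief compatible with a noise-free measurement stays compatible after a further update. They regard guarantees under measurement noise as seemingly out of reach, and appeal to continuity for the low-noise case. Later work applies the filter to legged and articulated systems [6], [7] and extends the iteration to homogeneous spaces [8]. To our knowledge, the evidence for its statistical consistency is still numerical.

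In this note, we prove that the whole belief of the IterIEKF is close to the exact posterior, so that each measurement, noisy or not, is retained with its correct weight. The update is understood as the MAP correction of [1, Proposition 1], and the dynamics are group affine. Theorem 1 bounds the error by quantities computed from the filter's covariances. Theorem 2, our main result, deduces a total variation error $O(\sqrt p)$ over a fixed horizon, *uniformly in the measurement noise levels*. Here $p$ bounds the prior and process covariances, and every covariance is zero or of bounded condition number. Theorem 3 treats unbounded horizons for inertial navigation without process noise.

A separate literature compares Gaussian approximations with the posterior. It covers the EKF when all noises are small together [9], the Laplace approximation at a nondegenerate mode [10], [11], and nearly linear models with a fixed noise level [12], [13]. Such general bounds cannot be uniform down to zero measurement noise, as Proposition 2 shows. Our proof obtains uniformity from the form of the invariant measurements.

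Section II recalls the filter. Section III proves the error bounds and examines their sharpness. Section IV applies them to extended pose estimation. The Appendix gives a modified GN loop that provably computes the update in the regime considered.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\dagger$ the pseudo-inverse. The positive constants $c,C$ may change from line to line.

## II. The Iterated Invariant EKF

### A. The system

Let $G\subset GL_N(\mathbb R)$ be a matrix Lie group of dimension $n$. Let $\mathcal L:\mathbb R^n\to\mathfrak g$ be a linear bijection, and set $\exp_G(\xi)=\exp(\mathcal L(\xi))$. We transport the Lie bracket to $\mathbb R^n$ and fix $c_G\ge1$ such that $|[\xi,\zeta]|\le c_G|\xi||\zeta|$ and $\|\mathcal L(\xi)\|\le c_G|\xi|$.

Measurement noise lives in a $G$-invariant subspace $V\cong\mathbb R^m$ of $\mathbb R^N$ containing the image of every $\mathcal L(\xi)$. One may take $V=\mathbb R^N$, or discard uninformative rows as in Section IV. The system is

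$$
\chi_0=\hat\chi_{0|-1}\exp_G(\xi_0),\qquad \chi_{k+1}=f_k(\chi_k)\exp_G(w_k),\qquad y_k=\chi_kd_k+n_k. \tag{1}
$$

The vectors $\xi_0,w_k,n_k$ are independent centered Gaussians with covariances $P_{0|-1},Q_k,N_k$. Each $N_k$ is either positive definite on $V$ or zero. Successive measurements of one state correspond to $f_k=\mathrm{id}$ and $Q_k=0$.

The maps $f_k$ are smooth and group affine, that is, $f_k(ab)=f_k(a)f_k(I)^{-1}f_k(b)$. Then $f_k(I)^{-1}f_k(\cdot)$ is a homomorphism, and its differential $F_k$ satisfies the log-linear property of [3]:

$$
f_k(\chi\exp_G\xi)=f_k(\chi)\exp_G(F_k\xi),\qquad F_k[\xi,\zeta]=[F_k\xi,F_k\zeta]. \tag{2}
$$

The output Jacobian is $H_k\xi=\mathcal L(\xi)d_k$, so

$$
H_k[\xi,\zeta]=\mathcal L(\xi)H_k\zeta-\mathcal L(\zeta)H_k\xi. \tag{3}
$$

### B. The IterIEKF equations

For $\Xi\succeq0$, let $\|\eta\|_\Xi^2=\eta^T\Xi^\dagger\eta$ on $\operatorname{Im}\Xi$, and $+\infty$ elsewhere. Equivalently, $\|\eta\|_{BB^T}=\min\{|u|:Bu=\eta\}$.

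Let $z_k=\hat\chi_{k|k-1}^{-1}y_k-d_k$ and $\hat N_k=\hat\chi_{k|k-1}^{-1}N_k\hat\chi_{k|k-1}^{-T}$, where the matrices in the last product are restricted to $V$. The correction is

$$
\xi_k^\star\in\operatorname*{argmin}_\xi\ \|\xi\|^2_{P_{k|k-1}}+\|z_k-\exp_G(\xi)d_k+d_k\|^2_{\hat N_k}. \tag{4}
$$

We take any measurable selection, and zero if the cost is identically infinite. The remaining equations are

$$
\begin{aligned}
K_k&=P_{k|k-1}H_k^T(H_kP_{k|k-1}H_k^T+\hat N_k)^\dagger,\\
\hat\chi_{k|k}&=\hat\chi_{k|k-1}\exp_G(\xi_k^\star),& P_{k|k}&=(I-K_kH_k)P_{k|k-1},\\
\hat\chi_{k+1|k}&=f_k(\hat\chi_{k|k}),& P_{k+1|k}&=F_kP_{k|k}F_k^T+Q_k.
\end{aligned} \tag{5}
$$

These are Algorithms 1 and 2 of [1] when their inner loop reaches the minimizer.

Put $\bar N_k=\hat N_k$ for a noisy measurement and $\bar N_k=I$ for a noise-free one. Write $P_{k|k-1}=LL^T$ with $L$ injective, and let $A=\bar N_k^{-1/2}H_kL$. In the two cases respectively,

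$$
P_{k|k}=L(I+A^TA)^{-1}L^T,\qquad P_{k|k}=L(I-A^\dagger A)L^T. \tag{6}
$$

This gives the classical least-squares form of the Riccati recursion:

$$
\begin{aligned}
\|\xi\|^2_{P_{k|k}}&=\|\xi\|^2_{P_{k|k-1}}+\|H_k\xi\|^2_{\hat N_k},\\
\|\xi\|^2_{P_{k+1|k}}&=\min_{\xi'}\ \|\xi'\|^2_{P_{k|k}}+\|\xi-F_k\xi'\|^2_{Q_k}.
\end{aligned} \tag{7}
$$

## III. Theoretical Properties at Every Noise Level

Compatibility in [1] is a statement about the support of the belief. With noise, we compare distributions instead.

**Definition 1.** The *belief* $\hat\pi_k$ is the law of $\hat\chi_{k|k}\exp_G(\xi)$ with $\xi\sim\mathcal N(0,P_{k|k})$, the data being fixed. Let $\pi_k$ be the conditional law of $\chi_k$ given $y_0,\dots,y_k$. The *defect* of the filter is

$$
\Delta_k=\mathbb E\,\mathrm{TV}(\pi_k,\hat\pi_k),\qquad \mathrm{TV}(\pi,\pi')=\sup_D|\pi(D)-\pi'(D)|.
$$

**Definition 2.** Let $P=P_{k|k-1}$. The *nonlinearity index* $\hat\varepsilon_k\in[0,\infty]$ is the infimum of the $\varepsilon>0$ such that

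$$
\|[\xi,\zeta]\|_P\le\varepsilon\|\xi\|_P\|\zeta\|_P,\qquad \|\mathcal L(\xi)v\|_{\bar N_k}\le\varepsilon\|\xi\|_P\|v\|_{\bar N_k} \tag{8}
$$

for all $\xi,\zeta\in\operatorname{Im}P$ and $v\in V$. With $Q_{-1}=0$, the *weight* of time $k$ is

$$
\hat\ell_k=\lambda_{\max}(K_kH_k)+\lambda_{\max}(P^\dagger Q_{k-1})\in[0,2].
$$

Both are functions of $y_0,\dots,y_{k-1}$. The weight measures the relative change in the covariance. The index is finite exactly when $\operatorname{Im}P$ is a Lie subalgebra, so it quantifies the structure that appears in [4] and [1, Proposition 2].

### A. Properties of the Riccati recursion

An accurate measurement makes $P$ badly conditioned, which could make the first inequality in (8) fail. The next result rules this out. Call a covariance *$\kappa$-regular* if it is zero, or positive definite with condition number at most $\kappa^2$.

**Proposition 1.** *If $P_{0|-1},Q_0,\dots,Q_{k-1},\hat N_0,\dots,\hat N_k$ are $\kappa$-regular, with $\kappa\ge1$, and $P_{j|j-1}\preceq pI$ for $j\le k$, then $\hat\varepsilon_k\le2c_G\kappa\sqrt p$.*

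*Proof.* If $\Xi$ is $\kappa$-regular and $\eta\in\operatorname{Im}\Xi$, then $\|T\eta\|_\Xi\le\kappa\|T\|\|\eta\|_\Xi$ for every square matrix $T$. This gives the second inequality in (8).

For the first, associate with a sequence $\boldsymbol\xi=(\xi_0,\dots,\xi_k)$ the cost

$$
q(\boldsymbol\xi)^2=\|\xi_0\|^2_{P_{0|-1}}+\sum_{j<k}\Big(\|H_j\xi_j\|^2_{\hat N_j}+\|\xi_{j+1}-F_j\xi_j\|^2_{Q_j}\Big).
$$

By (7), $\|\xi\|_{P_{k|k-1}}$ is the minimum of $q$ over sequences ending at $\xi$. Also by (7), $q(\boldsymbol\xi)\le1$ implies $\|\xi_j\|_{P_{j|j-1}}\le1$ for $j\le k$ and $\|F_j\xi_j\|_{P_{j+1|j}}\le1$ for $j<k$. All these vectors therefore have Euclidean norm at most $\sqrt p$.

Take two sequences with $q(\boldsymbol\xi),q(\boldsymbol\zeta)\le1$ and form their termwise bracket. Its measurement residuals are given by (3). By (2), its dynamical residuals are

$$
[\xi_{j+1},\zeta_{j+1}]-F_j[\xi_j,\zeta_j]=[\xi_{j+1}-F_j\xi_j,\zeta_{j+1}]+[F_j\xi_j,\zeta_{j+1}-F_j\zeta_j].
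$$

Each norm in the cost of the bracket sequence, including the initial one, is thus at most $c_G\kappa\sqrt p$ times the sum of the corresponding norms for $\boldsymbol\xi$ and $\boldsymbol\zeta$. Minkowski's inequality gives $\|[\xi_k,\zeta_k]\|_{P_{k|k-1}}\le2c_G\kappa\sqrt p$. ∎

### B. Analysis of one step

A *step at time $k$* is either the propagation from $k-1$ to $k$ or the update at $k$. Let it map $(\hat\chi,P)$ to $(\hat\chi^+,P^+)$, where $P=LL^T$ with $L$ injective.

Suppose the true state before the step is $\hat\chi\exp_G(Lx)$. Write the noise of the step as $w_{k-1}=Q_{k-1}^{1/2}g$ or $n_k=\hat\chi\hat N_k^{1/2}g$, and put $u=(x,g)$. For a noise-free update, $g$ is absent. The following key lemma reduces the step to a linear Kalman step by a change of variables.

**Lemma 1.** *There are $c\in(0,\frac12]$ and $C$, depending only on $n$ and $m$, with the following property. Suppose $\hat\varepsilon_k\le\varepsilon$ and $\hat\ell_k\le\ell$, where $0<\varepsilon<\infty$. Then there are a matrix $B$ with $BB^T=P^+$ and a smooth injective map $\Psi$ on $\{|u|\le c/\varepsilon\}$, with $\Psi(0)=0$ and $\|D\Psi-I\|\le\frac12$, such that on this ball:*

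1. *the true state after the step is $\hat\chi^+\exp_G(B\Psi(u))$;*
2. *the measurement received in the step, if any, is a continuous function of the orthogonal projection of $\Psi(u)$ onto $\ker B$;*
3. *the function $s(u)=\frac12|u|^2-\frac12|\Psi(u)|^2+\log\det D\Psi(u)$ satisfies*

$$
|s(x,g)|\le C\varepsilon\sqrt\ell\,(1+|u|)^3,\qquad |s(x,g)+s(x,-g)|\le C\varepsilon\ell\,(1+|u|)^3. \tag{9}
$$

*Proof. Preliminaries.* Pull the bracket back by the injective factor of $P_{k|k-1}$. By (8), it satisfies $|[a,b]|\le\varepsilon|a||b|$. The Baker-Campbell-Hausdorff series $a*b$, in Dynkin's form, then converges for $\varepsilon(|a|+|b|)<\log2$. By analyticity, it represents the product of exponentials and obeys the local group laws on a ball of radius $c/\varepsilon$.

Let $\varphi(X)=\sum_{i\ge0}X^i/(i+1)!$, and let $J(a)=\varphi(-\mathrm{ad}_a)$ be the right Jacobian. On that ball,

$$
a*b=a+J(a)^{-1}b+O(\varepsilon|b|^2). \tag{10}
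$$

Call a family of maps *standard* if it has the form $\Theta(u)=\varepsilon^{-1}\Theta_1(\vartheta,\varepsilon u)$, where:

- the parameter $\vartheta$ ranges over a compact subset $\mathcal K$ of a Euclidean space, and $\mathcal K,\Theta_1$ depend only on the dimensions;
- $\Theta_1$ is smooth near $\mathcal K\times\{0\}$;
- $\Theta_1(\vartheta,0)=0$ and $D_u\Theta_1(\vartheta,0)=I$ for all $\vartheta$ near $\mathcal K$.

For $|u|\le c/\varepsilon$ and $i=0,1,2$, Taylor's formula and compactness give

$$
|\partial_\vartheta^i(\Theta(u)-u)|\le C\varepsilon|u|^2,\qquad \|\partial_\vartheta^i(D\Theta(u)-I)\|\le C\varepsilon|u|. \tag{11}
$$

In particular, for small $c$, $\|D\Theta-I\|\le\frac12$ and $\Theta$ is injective on this ball. By the inverse function theorem with parameters, the local inverses also form a standard family.

*Propagation.* Let $B=[F_{k-1}L\ \ Q_{k-1}^{1/2}]$ and $P^+=L_+L_+^T$ with $L_+$ injective. Put $Z=[Z_1\ Z_2]=L_+^\dagger B$, so that $ZZ^T=I$ and $B=L_+Z$. Define

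$$
\Psi(u)=u+Z^T\big((Z_1x)*(Z_2g)-Zu\big). \tag{12}
$$

This family is standard, with parameter $(\varepsilon^{-1}[\cdot,\cdot],Z_1,Z_2)$ in a product of unit balls. Indeed, Dynkin's series is defined for any bilinear map and depends analytically on it. Since $B\Psi(u)=L_+((Z_1x)*(Z_2g))$, point 1 follows from (2). Point 2 is empty.

*Noisy update.* Let $M(a)=\bar N_k^{-1/2}\mathcal L(La)|_V\bar N_k^{1/2}$, so that $\|M(a)\|\le\varepsilon|a|$ by (8). Set

$$
E(a)=\exp M(a),\qquad \Gamma(a)=\varphi(M(a)),\qquad h(a)=\bar N_k^{-1/2}(\exp_G(La)d_k-d_k).
$$

The exponential series, the group law and (10) give

$$
h(a)=\Gamma(a)Aa,\qquad h(a*b)=h(a)+E(a)h(b),\qquad Dh(a)=E(a)AJ(a). \tag{13}
$$

With $\xi=L\delta$, the cost (4) is $|\delta|^2+|\rho|^2$, where $\rho=h(x)+g-h(\delta)$. A minimizer exists. Comparison with $\delta=x$ shows that it satisfies $|(\delta,\rho)|\le|u|\le c/\varepsilon$. Define

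$$
e=(-\delta)*x,\qquad v=Ae,\qquad \mu=J(\delta)^{-T}\delta,\qquad \lambda=E(\delta)^T\rho.
$$

By (13) and stationarity,

$$
\rho=g+E(\delta)\Gamma(e)v,\qquad \mu=A^T\lambda. \tag{14}
$$

The vectors $e,\mu,\lambda$ have norm at most $Cc/\varepsilon$. By the first equation of (14), so does $v$, however large $A$ is.

Let $U$ be the subspace of vectors $(a,-Aa)$, and let $\Pi$ be the orthogonal projector onto it. Then $(e,-v)\in U$, and the second equation of (14) says that $(\mu,\lambda)\in U^\perp$. The single vector $\omega=(e,-v)+(\mu,\lambda)$ therefore determines all four:

$$
(e,-v)=\Pi\omega,\qquad(\mu,\lambda)=(I-\Pi)\omega.
$$

Moreover $\delta=\theta(\mu)$, where $\theta$ is the local inverse of the standard map $\delta\mapsto J(\delta)^{-T}\delta$. Hence

$$
u=\Phi(\omega):=\Big(\theta(\mu)*e,\ \ E(\theta(\mu))^{-T}\lambda-E(\theta(\mu))\Gamma(e)v\Big). \tag{15}
$$

The matrix $A$ enters (15) only through $\Pi$, which lies in a compact set. This is the source of uniformity in the noise level.

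The linear part of $\Phi$ is $(\mu+e,\lambda-v)=\omega$. So $\Phi$ is standard, with parameter $(\varepsilon^{-1}[\cdot,\cdot],\varepsilon^{-1}M,\Pi)$. Let $\Psi$ be its local inverse. For small $c$, the vector $\omega$ lies in the ball where $\Phi$ is injective, and thus $\omega=\Psi(u)$. In particular, the minimizer is unique.

Take $B=L[I\ \ 0]\Pi$. Then $\ker B=U^\perp$, and $BB^T=L(I+A^TA)^{-1}L^T=P^+$ by (6). Point 1 holds because $B\omega=Le$ and $x=\delta*e$. Point 2 holds because $\bar N_k^{-1/2}z_k=h(\delta)+E(\delta)^{-T}\lambda$ with $\delta=\theta(\mu)$.

*Noise-free update.* Now $\delta$ minimizes $|\delta|$ subject to $h(\delta)=h(x)$, so $|\delta|\le|x|$. Define $e$ and $\mu$ as above. By (13), $E(\delta)\Gamma(e)Ae=0$, so $e\in U:=\ker A$.

For $a\in U$, the curve $\tau\mapsto\delta*(\tau a)$ is feasible by (13). Differentiating its squared norm with (10) gives $\mu\in U^\perp$. The preceding argument now applies with $\omega=e+\mu$, $\Phi(\omega)=\theta(\mu)*e$ and $B=L\Pi$, where $\Pi=I-A^\dagger A$.

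*Proof of point 3.* In all three cases, (11) gives

$$
|\partial^i_\vartheta s(u)|\le C\varepsilon(1+|u|)^3,\qquad i=0,1,2. \tag{16}
$$

This proves (9) if $\ell\ge\frac12$, so suppose $\ell<\frac12$. For a noise-free update, this forces $A=0$, and then $\Psi=\mathrm{id}$.

Otherwise let $t=\|Z_2\|$ for a propagation and $t=\|A\|$ for an update. The corresponding terms of $\hat\ell_k$ are $t^2$ and $t^2/(1+t^2)$, so $t^2\le2\ell<1$. If $t=0$, then (12) and (15) give $\Psi=\mathrm{id}$.

If $t>0$, multiply $Z_2$, respectively $A$, by $\tau/t$ for $|\tau|\le1$, and keep the other parameters fixed. This defines a path $\vartheta(\tau)$ in $\mathcal K$ whose first two derivatives are bounded by $C$. Let $s_\tau$ be the resulting function. Then $s_t=s$ and $s_0=0$.

Replacing $\tau$ by $-\tau$ conjugates (12) and (15) by $(x,g)\mapsto(x,-g)$. Hence $s_t(x,-g)=s_{-t}(x,g)$. Taylor's formula in $\tau$ and (16) bound $|s_t|$ by $C\varepsilon t(1+|u|)^3$ and $|s_t+s_{-t}|$ by $C\varepsilon t^2(1+|u|)^3$. ∎

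### C. Agreement of the belief with the posterior

Fix deterministic numbers $\varepsilon_j>0$ and $\ell_j\ge0$. Say that the filter is *on track at time $j$* if $\chi_j=\hat\chi_{j|j}\exp_G(\xi)$ for some $\xi$ with $\|\xi\|_{P_{j|j}}\le1/\varepsilon_j$.

Let $\mathcal B_k$ be the event that, for some $j\le k$, the filter is on track at all times before $j$ and yet $\hat\varepsilon_j>\varepsilon_j$ or $\hat\ell_j>\ell_j$. This event is empty if the chosen numbers always bound the indices and weights.

**Theorem 1.** *For system (1) and filter (4)–(5), there are $c,C>0$, depending only on $n$ and $m$, such that*

$$
\Delta_k\le C\Bigg[\Big(\sum_{j\le k}\varepsilon_j^2\ell_j\Big)^{1/2}+\sum_{j\le k}\varepsilon_j\ell_j+\sum_{j\le k}\exp(-c/\varepsilon_j^2)\Bigg]+2\,\mathbb P(\mathcal B_k).
$$

*Proof.* Number the steps $i=1,\dots,2k+1$, and let $j(i)$ be the time of step $i$. Let $Y_i$ be the data and $P^{(i)}$ the filter covariance after step $i$. Factors of covariances are chosen measurably in the data. The normalized noise $g_i$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F_{i-1}$ generated by $\xi_0$ and the earlier noises.

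*Stopping.* Start from the sure event $\mathcal G_0$, with $\xi^{(0)}=\xi_0$ and $S_0=0$. On $\mathcal G_{i-1}$, put $u_i=(L^\dagger\xi^{(i-1)},g_i)$, where $P^{(i-1)}=LL^T$. With $j=j(i)$, define

$$
\mathcal G_i'=\mathcal G_{i-1}\cap\{\hat\varepsilon_j\le\varepsilon_j,\ \hat\ell_j\le\ell_j,\ |u_i|\le c/\varepsilon_j\}.
$$

On $\mathcal G'_i$, apply Lemma 1 and set $\xi^{(i)}=B\Psi(u_i)$ and $X_i=s(u_i)$. Elsewhere set $X_i=0$. Finally, let $S_i=S_{i-1}+X_i$ and $\mathcal G_i=\mathcal G_i'\cap\{S_i\ge-1\}$.

On $\mathcal G_i$, the true state is the estimate multiplied by $\exp_G(\xi^{(i)})$, and $\|\xi^{(i)}\|_{P^{(i)}}\le|\Psi(u_i)|\le1/\varepsilon_{j(i)}$.

*Change of measure.* We claim that there are probability measures $\nu_i$ on data histories such that, for every measurable $\psi\ge0$,

$$
\mathbb E\big[1_{\mathcal G_i}\exp(S_i)\,\psi(Y_i,\xi^{(i)})\big]\le\iint\psi(Y,\xi)\,\mathcal N(0,P^{(i)}(Y))(d\xi)\,\nu_i(dY). \tag{17}
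$$

This holds for $i=0$. For the induction, enlarge $\mathcal G_i$ to $\mathcal G'_i$, integrate out $g_i$, and apply (17) at $i-1$. For each past history $Y$ satisfying the two bounds, we are left with an integral over $|u|\le c/\varepsilon_j$ against $\exp(s(u))\gamma(du)$, where $\gamma$ is the standard Gaussian measure.

By the definition of $s$, the substitution $\omega=\Psi(u)$ turns this measure into $\gamma(d\omega)$. Extend the function in point 2 of Lemma 1 measurably to all of $\ker B$, and enlarge the domain of integration to all $\omega$. Under $\gamma$, the vector $B\omega$ has law $\mathcal N(0,P^{(i)})$. It is independent of the projection of $\omega$ onto $\ker B$, and hence of the new measurement. This gives (17) with a sub-probability measure $\nu_i$, which we complete arbitrarily.

*Size of $S_i$.* On $\mathcal G_{i-1}$ we have $\exp(S_{i-1})\ge\frac13$. By (17), the law of $u_i$ restricted to this event is at most $3\gamma$. From (9) and the symmetry of the ball under $g\mapsto-g$, we obtain

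$$
\mathbb EX_i^2\le C\varepsilon_{j(i)}^2\ell_{j(i)},\qquad \mathbb E\big|\mathbb E[X_i\mid\mathcal F_{i-1}]\big|\le C\varepsilon_{j(i)}\ell_{j(i)}.
$$

Doob's inequality, applied to the martingale part of $S_i$, yields

$$
\mathbb E\max_i|S_i|\le R:=C\Big(\sum_{j\le k}\varepsilon_j^2\ell_j\Big)^{1/2}+C\sum_{j\le k}\varepsilon_j\ell_j.
$$

Let $\mathcal G=\mathcal G_{2k+1}$, and consider the first condition that fails outside $\mathcal G$. A failure of an index or weight bound implies $\mathcal B_k$. The event $\mathcal G_{i-1}\cap\{|u_i|>c/\varepsilon_{j(i)}\}$ has probability at most three times a Gaussian tail. The probability that some $S_i<-1$ is at most $R$. Thus

$$
\mathbb P(\mathcal G^c)\le\mathbb P(\mathcal B_k)+C\sum_{j\le k}\exp(-c/\varepsilon_j^2)+R.
$$

*Conclusion.* Let $\mathsf P$ be the joint law of the data and $\chi_k$, and let $\mathsf Q=\nu_{2k+1}\otimes\hat\pi_k$. By (17) and $\exp(S)\ge1-|S|$, every measurable set $D$ satisfies

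$$
\mathsf Q(D)\ge\mathsf P(D)-\mathbb P(\mathcal G^c)-R.
$$

So $\mathrm{TV}(\mathsf P,\mathsf Q)\le\mathbb P(\mathcal G^c)+R$, and the data marginals $\mathsf P_Y$ and $\nu_{2k+1}$ satisfy the same bound. By the triangle inequality,

$$
\Delta_k=\mathrm{TV}(\mathsf P,\mathsf P_Y\otimes\hat\pi_k)\le2\big(\mathbb P(\mathcal G^c)+R\big).\qquad∎
$$

Combining this with Proposition 1 gives the main result.

**Theorem 2.** *Fix $G$, $V$, a horizon $k$, group-affine maps $f_0,\dots,f_{k-1}$, the initial estimate, and $\kappa\ge1$. There is a constant $C$ with the following property. If $P_{0|-1}$, the $Q_j$ and the $N_j$ are $\kappa$-regular, and $P_{0|-1},Q_j\preceq pI$ with $p>0$, then the filter (4)–(5) satisfies*

$$
\Delta_k\le C\sqrt p.
$$

*The constant depends neither on the vectors $d_j$ nor on the magnitudes of the covariances. No observability is assumed.*

*Proof.* Updates decrease the covariance, so $P_{j|j}\preceq P_{j|j-1}\preceq C_1pI$ for $j\le k$, where $C_1$ depends only on $k$ and the $F_j$. Take $\ell_j=2$ and $\varepsilon_j=\varepsilon:=2c_G\kappa'\sqrt{C_1p}$, with $\kappa'\ge\kappa$ to be chosen. Whatever $\kappa'$ is, being on track implies that the error $\xi$ satisfies $|\xi|\le1$.

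By Markov's inequality, outside an event of probability at most $(k+1)\sqrt{np}$, all of $|\xi_0|,|w_0|,\dots,|w_{k-1}|$ are at most 1. The true states then lie in a fixed compact subset of $G$. If the filter is also on track before time $j$, the predictions $\hat\chi_{l|l-1}$, $l\le j$, lie in a fixed compact set. Hence $\hat N_0,\dots,\hat N_j$ are $\kappa'$-regular for a fixed $\kappa'$, and Proposition 1 gives $\hat\varepsilon_j\le\varepsilon$.

It follows that $\mathbb P(\mathcal B_k)\le(k+1)\sqrt{np}$. Theorem 1 and the inequality $\exp(-c/\varepsilon^2)\le C\varepsilon$ finish the proof. ∎

### D. Consequences and sharpness

The mechanism of [1, Theorem 2] has an elementary pathwise extension. Let $\bar H$ be the Jacobian associated with a vector $\bar d$, and suppose $\bar HP_{k|k-1}\bar H^T\preceq\sigma^2I$. Then $\bar HP_{k|k}\bar H^T\preceq\sigma^2I$. Since $\exp_G(\xi)\bar d-\bar d=\varphi(\mathcal L(\xi))\bar H\xi$, we also have

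$$
\big|\hat\chi_{k|k-1}^{-1}\big(\hat\chi_{k|k}\bar d-\hat\chi_{k|k-1}\bar d\big)\big|\le\sigma\exp(c_G|\xi_k^\star|)\,\|\xi_k^\star\|_{P_{k|k-1}}.
$$

For $\sigma=0$ this is the theorem of [1], which needs no small prior. For $\sigma>0$ it leaves open whether the information is weighted correctly. Theorem 2 settles this through the following corollary.

**Corollary 1.** *Under the assumptions of Theorem 2, draw $\tilde\chi$ from the belief $\hat\pi_k$.*

1. *If $y_j,\dots,y_k$ measure the same state and $N_j\succ0$, the law of $N_j^{-1/2}(y_j-\tilde\chi d_j)$ is within $C\sqrt p$ of $\mathcal N(0,I)$ in total variation, however small $N_j$ is.*
2. *A data-dependent region of mass at least $1-\alpha$ under $\hat\pi_k$ contains $\chi_k$ with probability at least $1-\alpha-C\sqrt p$.*

*Proof.* The laws of $(y_0,\dots,y_k,\chi_k)$ and $(y_0,\dots,y_k,\tilde\chi)$ are at distance $\Delta_k$. The first statement holds with no error for $\chi_k$, and the second holds with no error for $\tilde\chi$. ∎

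The rate, the iteration and the form of the output all matter.

**Proposition 2.** *Each of the following occurs with a single noise-free measurement and a prior covariance equal to $p$ times a fixed positive definite matrix.*

1. *On the Heisenberg group, $\Delta_0\ge c\sqrt p$ for $0<p\le1$.*
2. *On $SO(2)$, stopping the GN loop of [1] after any fixed number of iterations gives $\Delta_0=1$ for all $p>0$. This includes the IEKF.*
3. *On $\mathbb R^2$ with output $x_2-x_1^2$, every Gaussian belief has defect 1 for all $p>0$. This includes the iterated EKF.*

*Proof.* 1) Let $\mathcal L(\xi)$ be the $3\times3$ matrix whose only nonzero entries are $\xi_1,\xi_2,\xi_3$, in positions $(1,2),(2,3),(1,3)$. Take $\hat\chi_{0|-1}=I$ and $d_0=(0,0,1)^T$. Let $\xi_1,\xi_2,\xi_3-\xi_1$ be independent with law $\mathcal N(0,p)$.

The measurement reveals $\xi_2$ and $(\xi_3-\xi_1)+(1+\xi_2/2)\xi_1$. Under $\pi_0$, the $(1,2)$ entry of the state is therefore Gaussian with variance $p/(1+(1+\xi_2/2)^2)$. Under $\hat\pi_0$, it is Gaussian with variance $p/2$.

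On the event $\xi_2\ge\sqrt p$, whose probability does not depend on $p$, the larger variance is at least $1+\sqrt p/2$ times the smaller. The interval within one standard deviation of the mean of the narrower Gaussian then receives masses that differ by at least $c\sqrt p$.

2) With $d_0$ a unit vector, each iteration maps the angular error $e$ to $e-\sin e$. This map is a bijection of $\mathbb R$. After a fixed number of iterations, the error is thus almost surely outside $2\pi\mathbb Z$. Since $P_{0|0}=0$, the belief and the posterior are distinct point masses.

3) The posterior is atomless and carried by a parabola. A Gaussian measure is either a point mass or gives that parabola mass zero. ∎

## IV. Application to Extended Pose Estimation

Consider the inertial dynamics on $SE_2(3)$ used for the crane in [1], with perfect inertial sensors:

$$
R_{k+1}=R_k\Omega_k,\qquad v_{k+1}=v_k+(R_ka_k+\mathbf g)\,dt,\qquad r_{k+1}=r_k+v_k\,dt.
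$$

Here $R_k,v_k,r_k$ are attitude, velocity and position, $\Omega_k\in SO(3)$ and $a_k$ are given inputs, and $\mathbf g$ is gravity. We take $V=\mathbb R^3\times\{0\}$, $Q_k=0$ and $N_k=\sigma^2I$. The outputs $\chi_kd_k$ include velocity, position with a lever arm, and the cable output of [1].

In coordinates $\xi=(\phi,\xi_v,\xi_r)$, the matrix $\mathcal L(\xi)$ acts on $V$ as $\phi\times{}$, and

$$
\begin{aligned}
[\xi,\xi']&=(\phi\times\phi',\ \phi\times\xi_v'-\phi'\times\xi_v,\ \phi\times\xi_r'-\phi'\times\xi_r),\\
F_k\xi&=\big(\Omega_k^T\phi,\ \Omega_k^T(\xi_v+\phi\times a_k\,dt),\ \Omega_k^T(\xi_r+\xi_v\,dt)\big).
\end{aligned}
$$

Let $T_j=F_{j-1}\cdots F_0$, and let $W_k=\sum_{j<k}T_j^TH_j^TH_jT_j$ be the observability Gramian.

**Theorem 3.** *In this setting, let the sequences $a_k$ and $d_k$ be bounded, and let $P_{0|-1}=\operatorname{diag}(pI,p_vI,p_rI)\succ0$. The following bounds hold with constants independent of $k,\sigma,p,p_v,p_r$.*

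1. *For all $k$ and all $\sigma\ge0$, $\Delta_k\le C\sqrt p\,\log(k+2)$.*
2. *If $W_k\succeq k^\alpha I$ for some $\alpha>0$ and all large $k$, then $\sup_k\Delta_k\le C\sqrt p$ whenever $0\le\sigma^2\le p$.*

*Proof.* Since $\hat N_k=N_k$, the covariances are deterministic. We take $\ell_j=\hat\ell_j$.

*The index.* Every covariance $P$ of the filter satisfies

$$
\|[\xi,\xi']\|_P\le|\phi|\,\|\xi'\|_P+|\phi'|\,\|\xi\|_P,\qquad\xi,\xi'\in\operatorname{Im}P.
$$

For $P_{0|-1}$, this follows from the bracket formula. Updates preserve it by (3), (7) and Minkowski's inequality. Propagation preserves it because $F_k$ is an automorphism that leaves $|\phi|$ unchanged. Hence $\hat\varepsilon_k\le2\sqrt{p_k}$, where $p_k\le p$ is the largest eigenvalue of the attitude block of $P_{k|k-1}$.

*The weights.* For $\sigma>0$,

$$
P_{k|k-1}=T_k\Sigma_kT_k^T,\qquad \Sigma_k^{-1}=P_{0|-1}^{-1}+\sigma^{-2}W_k.
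$$

With $A$ taken at time $j$,

$$
\hat\ell_j=\frac{\|A\|^2}{1+\|A\|^2}\le\log\det(I+A^TA)=\log\frac{\det\Sigma_j}{\det\Sigma_{j+1}}.
$$

The kernels of $W_k$ decrease, so they are constant from some $k_0\ge1$ on. The formula for $F_k$ gives $\|T_j\|\le C(j+1)^2$. For $k\ge k_0$, it follows that $W_k\preceq Ck^5W_{k_0}$, and so $\Sigma_k^{-1}\preceq Ck^5\Sigma_{k_0}^{-1}$. Using $\hat\ell_j\le1$ before $k_0$ and telescoping afterwards, we get

$$
\sum_{j\le k}\hat\ell_j\le C\log(k+2). \tag{18}
$$

For $\sigma=0$, we have $\operatorname{Im}P_{j|j-1}=T_j\ker W_j$. Then $\hat\ell_j=0$ for $j\ge k_0$, and (18) holds again.

*Point 1.* Theorem 1 with $\varepsilon_j=2\sqrt p$ gives

$$
\Delta_k\le C\sqrt p\,\log(k+2)+C(k+1)\exp(-c/p).
$$

We may assume $\sqrt p\log(k+2)\le1$, since $\Delta_k\le1$. The last term is then at most $C\exp(p^{-1/2}-c/p)\le C\sqrt p$.

*Point 2.* We may assume $p\le1$. For large $j$, $p_j\le\sigma^2j^{-\alpha}$, so we can take $\varepsilon_j=C\sqrt p\,(j+1)^{-\alpha/2}$. Summing over dyadic blocks with (18) gives

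$$
\sum_j\ell_j(j+1)^{-\alpha/2}\le C\sum_{i\ge0}(i+1)2^{-\alpha i/2}<\infty.
$$

The first two terms of Theorem 1 are therefore $O(\sqrt p)$. So is the third, because $\exp(-c/\varepsilon^2)\le C\varepsilon^{\max(1,4/\alpha)}$. ∎

The initial velocity and position uncertainties may thus be arbitrarily large. Point 1 also allows unobservable directions.

## V. Conclusion

The algebraic structure that lets the IterIEKF preserve exact information also controls its behavior under noise. For group-affine systems with regular covariances and small prior and process noise, the MAP form of the filter approximates the posterior over a fixed horizon at a sharp rate, uniformly in the measurement noise.

Three questions remain open. We do not prove a time-uniform bound under persistent process noise. Singular nonzero process covariances, such as those simulated in [1], are covered by Theorem 1 when the index is small, but not by Theorem 2. Finally, we prove convergence of the modified loop below, and make no such claim for the unmodified loop of [1].

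## Appendix: Computing the Update

We make two changes to the GN loop of [1]. The measurement covariance is inflated and then decreased geometrically, as in Bakushinskii's iteratively regularized method [14]. Increments are composed on the group, as in intrinsic GN methods [15], [8].

Drop the time index. If $A=0$, the correction is zero. Otherwise let $t_i=\min(1,2^i/\|A\|)$ for a noisy measurement and $t_i=2^i/\|A\|$ for a noise-free one. With $\mathcal J_r$ the right Jacobian of $G$, start from $\xi^0=0$ and iterate

$$
\begin{aligned}
H^i&=\exp_G(\xi^i)H\mathcal J_r(\xi^i),\\
K^i&=P(H^i)^T\big(H^iP(H^i)^T+t_i^{-2}\bar N\big)^{-1},\\
\tilde\xi^i&=K^i\big(z-\exp_G(\xi^i)d+d+H^i\xi^i\big),\\
\xi^{i+1}&=\xi^i*\big(\mathcal J_r(\xi^i)(\tilde\xi^i-\xi^i)\big).
\end{aligned} \tag{19}
$$

**Proposition 3.** *In the setting of Lemma 1, with $c$ small enough, the iterates (19) converge to the minimizer of (4) whenever $|u|\le c/\varepsilon$. Consequently, Theorems 1–3 hold for the filter whose correction is the limit of (19) when it exists, and zero otherwise.*

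*Proof.* We use the coordinates of Lemma 1. Let $\delta^\star$ be the minimizer, with associated vectors $\rho,\mu,\lambda$. Set $\rho=\lambda=0$ in the noise-free case. For $t=t_i$, we then have $|\delta^\star|\le|u|$, $t|\rho|\le|u|$ and $|\mu|\le2|u|$.

Put $|a|_t^2=|a|^2+t^2|Aa|^2$. Let $\delta$ be the current iterate and $\eta=(-\delta)*\delta^\star$, and suppose $|\eta|_t\le40|u|$. By (13), the next iterate is $\delta*a$, where $a$ minimizes

$$
|\delta+J(\delta)^{-1}a|^2+t^2\big|E(\delta)Aa-\rho-E(\delta)\Gamma(\eta)A\eta\big|^2.
$$

Let $b=a-\eta$ and $Tb=(J(\delta)^{-1}b,\ tE(\delta)Ab)$. For small $c$, $\frac12|b|_t\le|Tb|\le2|b|_t$. By (10), the cost equals $|Tb+(\delta^\star,-t\rho)+\zeta|^2$, where $\zeta$ does not depend on $b$ and $|\zeta|\le C\varepsilon|\eta||\eta|_t$. The normal equations give

$$
|Tb|^2=-\big\langle Tb,(\delta^\star,-t\rho)\big\rangle-\langle Tb,\zeta\rangle.
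$$

In the first inner product, replace $\delta$ by $\delta^\star$ inside $T$. This changes it by at most $C\varepsilon|\eta||u||b|_t$, and turns it into $\langle b,\mu-t^2A^T\lambda\rangle$. For small $c$, it follows that

$$
|b|_t\le4\beta_t+\tfrac1{10}|\eta|_t,\qquad \beta_t:=\big|(I+t^2A^TA)^{-1/2}(\mu-t^2A^T\lambda)\big|.
$$

In the noisy case, $\mu-t^2A^T\lambda=(1-t^2)\mu$, and eventually $t_i=1$. In the noise-free case, $\mu\in\operatorname{Im}A^T$ and $t_i\to\infty$. In both cases, $\beta_{t_i}\le2|u|$ and $\beta_{t_i}\to0$.

The next error is $\eta'=(-a)*\eta$. By (13),

$$
\Gamma(\eta')A\eta'=-\Gamma(-a)Aa+E(-a)\Gamma(\eta)A\eta.
$$

Together with (10), this gives, for small $c$,

$$
|\eta'|_t\le|b|_t+C\varepsilon(|b|+|\eta|)(|b|_t+|\eta|_t)\le5\beta_t+\tfrac14|\eta|_t.
$$

Since $t_{i+1}\le2t_i$, the numbers $D_i=|\eta_i|_{t_i}$ satisfy $D_{i+1}\le10\beta_{t_i}+\frac12D_i$. Also $D_0\le\sqrt2|u|$, because $t_0\|A\|\le1$. By induction, $D_i\le40|u|$ for all $i$, and therefore $D_i\to0$.

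For the last assertion, the proofs of Theorems 1–3 use the minimizing property of the correction only on the balls of Lemma 1. ∎

For a noisy measurement, $t_i=1$ once $i\ge\log_2\|A\|$. From then on, each iteration at least halves the error in the norm of the updated covariance.
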